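\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[square,numbers,sort]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ones}{\bm{1}}
\newcommand{\defeq}{:=}
\newcommand{\conv}{\operatorname{conv}}

\title{Quadratic constraints with indicator variables: Optimality of the perspective relaxation and size of the convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns mixed-integer problems with separable convex constraints and indicator variables, where the convex hull of the admissible indicator vectors has a compact linear formulation. We prove that the perspective relaxation is optimal for this class. Any gap that it has on a single instance yields an NP-hardness result with the same gap, and an unconditional $\exp(n^\delta)$ lower bound on the size of semidefinite relaxations with a smaller gap. For $m$ separable quadratic constraints and nonnegative profits, we find the best possible approximation factor: it is $1+m/4$ if $m\le 4$, and $\sqrt m$ otherwise. In particular, the known factor $5/4$ for one constraint cannot be improved. We also show that, for every independence system, enumerating all supports is polynomially optimal among exact semidefinite descriptions of the convex hull.
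\end{abstract}

\section{Introduction}
Given $Z\subseteq\{0,1\}^n$, consider the set
$$X\defeq\{(\bm x,\bm z)\in\R^n\times Z:\ \|\bm x\|_2^2\le 1,\ x_i(1-z_i)=0\text{ for all }i\}$$
and its perspective relaxation
$$R_{\text{persp}}\defeq\Big\{(\bm x,\bm z)\in\R^n\times\conv(Z):\ \sum_{i=1}^n x_i^2/z_i\le 1\Big\},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. G\'omez and Xie \cite{GX} ask how strong $R_{\text{persp}}$ is and how it can be improved. Our goal is to determine what any efficient method can achieve, for $X$ and for separable convex constraints in general.

We use the following conventions. A \emph{linear formulation of size $r$} expresses a set as an affine image of the solutions to a system of linear equations and $r$ linear inequalities. A \emph{semidefinite formulation of size $r$} has a linear matrix inequality of order $r$ in place of the inequalities; this covers linear and second-order cone formulations. Affine images and preimages do not increase the size. A family of sets $Z$ is \emph{tractable} if $\conv(Z)$ is given by a rational linear formulation whose encoding length is polynomial in $n$. An \emph{independence system} is a set $Z$ that is closed under changing ones to zeros. We write $[n]=\{1,\dots,n\}$.

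\subsection{Applications}\label{sec:apps}
Our results apply to three classes of problems.

\paragraph{Systems of quadratic constraints} Set $X$ appears in sparse principal component analysis, in mean-variance models and in robust optimization \cite{GX}. With $m$ constraints in place of one, the linear optimization problem is
\begin{equation}\label{eq:quad}
\max\Big\{\bm a'\bm x+\bm c'\bm z:\ \sum_{i=1}^n\alpha_{ji}x_i^2\le 1\ (j\in[m]),\ \ x_i(1-z_i)=0\ (i\in[n]),\ \ \bm z\in Z\Big\},
\end{equation}
where $\alpha_{ji}\ge0$ and every $x_i$ occurs in some constraint. Its perspective relaxation replaces $x_i^2$ by $x_i^2/z_i$ and $Z$ by $\conv(Z)$, and drops the complementarity constraints.

\paragraph{Separable convex problems} Models in unit commitment, scheduling and network design \cite{FG,AAG,GL} lead to the more general problem
\begin{subequations}\label{eq:gen}
\begin{align}
\zeta=\max\;&\bm a'\bm x+\bm c'\bm z\\
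\text{s.t.}\;&\sum_{i:\,z_i=1}f_{ji}(x_i)\le b_j,\qquad j\in[m]\\
&x_i\in I_i\text{ if }z_i=1,\quad x_i=0\text{ if }z_i=0,\quad \bm z\in Z\subseteq\{0,1\}^d.
\end{align}
\end{subequations}
Here $I_i$ is a nonempty closed interval, and $f_{ji}:I_i\to\R$ is convex and continuous. For $\bm s\in\R^d_+$, let
\begin{equation}\label{eq:phi}
\phi(\bm s)\defeq\sup_{\bm w\in I_1\times\dots\times I_d}\Big\{\sum_{i=1}^d s_i(a_iw_i+c_i):\ \sum_{i=1}^d s_if_{ji}(w_i)\le b_j\ \ (j\in[m])\Big\}.
\end{equation}
Then $\zeta=\max_{Z}\phi$. Substituting $x_i=s_iw_i$ shows that the perspective relaxation has value $\bar\zeta\defeq\max_{\conv(Z)}\phi$.

We make two standing assumptions. First, $\phi:\conv(Z)\to[-\infty,\infty)$ is upper semicontinuous, and the supremum in \eqref{eq:phi} is attained when finite. This is automatic if the intervals are bounded. Second, some $\bm s\in\conv(Z)$ and $\bm w$ satisfy the $m$ constraints strictly. It follows that $\bar\zeta$ is the supremum of $\phi$ over the \emph{rational} points of $\conv(Z)$. Indeed, the relaxation is convex in $(\bm x,\bm s)$, so it has strictly feasible points of value close to $\bar\zeta$, and at such a point we may perturb $\bm s$ with $\bm w$ fixed.

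\paragraph{Concave utilities} Eliminating $\bm x$ turns linear optimization over $X$ into the maximization of $\bm c'\bm z+\sqrt{\sum_i a_i^2z_i}$ over $Z$. Atamt\"urk and G\'omez \cite{AG} maximize such utilities over the vertices of a polytope. For nonnegative data they guarantee $4/5$ of the optimal value, and $1/2$ if the square root is replaced by a general nonnegative monotone concave function.

\subsection{Perspective relaxation and outline}
If the separable function is in the objective, then the perspective gives the closed convex hull of the epigraph \cite{CS,FG,AAG,GL}, whatever the set $Z$ \cite{WGK}. Compact descriptions are also known for some structured nonseparable epigraphs, see \cite{CFGHL}. Constraints behave differently. G\'omez and Xie \cite{GX} show that exact optimization over $X$ is NP-hard, and deduce from \cite{AG} that $R_{\text{persp}}$ is within a factor $5/4$ when $\bm c'\bm z\ge0$ on $Z$. Their hardness result comes from the partition problem, and does not exclude a factor $1+\epsilon$. Lower bounds for nonlinear objectives are known when $Z$ is hidden behind an oracle \cite{LOW}, but these do not apply to an explicit formulation of $\conv(Z)$. The semidefinite lower bounds of \cite{LRS,KL,PP} concern polytopes that have no small formulation to begin with. To our knowledge, no constant-factor lower bound was known for $X$ with tractable $Z$.

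We prove that the gap of the perspective relaxation is the exact limit of efficient methods. In \S\ref{sec:polytope} we build the main tool, a small polytope in which every vertex is either integral or has almost all of its weight on small coordinates. In \S\ref{sec:NP} we use it to convert any instance of \eqref{eq:gen} with $\zeta<\bar\zeta$ into an NP-hardness result with the same gap (Theorem~\ref{theo:NP}). The statement is modeled on Raghavendra's theorem for constraint satisfaction \cite{Rag}, but the proof needs neither unique games nor the PCP theorem. In \S\ref{sec:relax} we prove the unconditional counterpart for semidefinite relaxations (Theorem~\ref{theo:SDP}). In \S\ref{sec:quad} we compute the resulting threshold for \eqref{eq:quad} (Theorem~\ref{theo:quad}). These are worst-case results over tractable $Z$, and special sets $Z$ may admit better approximations. In \S\ref{sec:hull} we determine the size of $\conv(X)$, up to a polynomial, for every independence system (Theorem~\ref{theo:hull}). The semidefinite lower bounds use two theorems of Pelleriti and Pokutta \cite{PP}, which we state where they are needed.

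\section{A polytope with integral or diffuse vertices}\label{sec:polytope}
The ingredients of this section are classical. We take the low-degree extension code \cite{BFLS}, relax it as in linear programming decoding \cite{FWK}, and apply one round of lifting \cite{LS,SA}. The proof of Lemma~\ref{lem:agree} treats one axis at a time, as the sum-check protocol does \cite{LFKN}. Tensor codes have also been used to create gaps without PCPs for sparse vector problems \cite{BGLR}. The new point is the description of the vertices in Proposition~\ref{prop:vertices}.

Fix an integer $h\ge2$ and a prime $q$ with $\eta\defeq h^2/q\le1/4$. Let $\mathcal P$ be the set of functions $\F_q^h\to\F_q$ given by polynomials of degree less than $h$ in each variable. By a \emph{line} we mean an axis-parallel line of $\F_q^h$. Lagrange interpolation, one variable at a time, gives two facts. Every function on $\{0,\dots,h-1\}^h$ extends to a member of $\mathcal P$. Moreover, a function that has degree less than $h$ on every line belongs to $\mathcal P$.

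A \emph{cell} is a point or a line. A \emph{label} of cell $v$ is the restriction to $v$ of a member of $\mathcal P$. We write $\Sigma_v$ for the set of these labels, and $\Sigma$ for the disjoint union of the sets $\Sigma_v$. A point has $q$ labels and a line has $q^h$, so $|\Sigma|=q^{O(h)}$. Define the cone
$$\mathcal C\defeq\Big\{\bm y\in\R_+^{\Sigma}:\ y_\tau=\sum_{\sigma\in\Sigma_\ell:\ \sigma|_p=\tau}y_\sigma\ \text{ for all lines $\ell$, points $p\in\ell$ and $\tau\in\Sigma_p$}\Big\}.$$
For $g\in\mathcal P$, the incidence vector $\bm\chi^g$ of the restrictions of $g$ lies in $\mathcal C$. Any two points are joined by a sequence of lines, so for $\bm y\in\mathcal C$ the \emph{mass} $|\bm y|\defeq\sum_{\sigma\in\Sigma_v}y_\sigma$ does not depend on the cell $v$. For $\bm y,\hat{\bm y}\in\mathcal C$, put
$$\kappa_v(\bm y,\hat{\bm y})\defeq\sum_{\sigma\in\Sigma_v}y_\sigma\hat y_\sigma,\qquad \langle\bm y,\hat{\bm y}\rangle\defeq q^{-h}\sum_{p\in\F_q^h}\kappa_p(\bm y,\hat{\bm y}).$$
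The first lemma says that no cell has much less agreement than the average point.

\begin{lemma}[Agreement]\label{lem:agree}
For all $\bm y,\hat{\bm y}\in\mathcal C$ and every cell $v$,
$$\langle\bm y,\hat{\bm y}\rangle\le\kappa_v(\bm y,\hat{\bm y})+\eta\,|\bm y|\,|\hat{\bm y}|.$$
\end{lemma}
\begin{proof}
Let $\theta=(h/q)|\bm y||\hat{\bm y}|$. If $p\in\ell$, then $\kappa_p$ is the sum of $y_\sigma\hat y_\tau$ over the pairs $\sigma,\tau\in\Sigma_\ell$ that agree at $p$. Distinct labels of $\ell$ agree at fewer than $h$ points. Hence
\begin{equation}\label{eq:line}
\kappa_\ell\le\kappa_p\quad(p\in\ell),\qquad\qquad \frac1q\sum_{p\in\ell}\kappa_p\le\kappa_\ell+\theta.
\end{equation}
By the first inequality we may assume that $v$ is a line, say in direction $1$. Let $G_j$ be the set of points that agree with those of $v$ in coordinates $j+1,\dots,h$, and let $A_j$ be the average of $\kappa_p$ over $G_j$. Then $A_1\le\kappa_v+\theta$. Set $G_{j+1}$ is the disjoint union of the lines in direction $j+1$ through the points of $G_j$, so \eqref{eq:line} gives $A_{j+1}\le A_j+\theta$. Thus $\langle\bm y,\hat{\bm y}\rangle=A_h\le\kappa_v+h\theta$.
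\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
If $\bm y\in\mathcal C$ and $\langle\bm y,\bm y\rangle>\frac34|\bm y|^2$, then $\langle\bm y,\bm\chi^g\rangle>\frac12|\bm y|$ for some $g\in\mathcal P$.
\end{lemma}
\begin{proof}
Scale so that $|\bm y|=1$. By Lemma~\ref{lem:agree}, every cell satisfies $\max_{\sigma\in\Sigma_v}y_\sigma\ge\kappa_v(\bm y,\bm y)>1/2$. So every cell has a unique label of weight more than $1/2$. By the equations of $\mathcal C$, the heavy label of a line restricts to the heavy label of each of its points. The heavy labels of the points therefore define a function $g$ of degree less than $h$ on every line, and $g\in\mathcal P$.
\end{proof}

\begin{definition}
Let $\mathcal M$ be the set of symmetric matrices $\bm Y\in\R^{\Sigma\times\Sigma}$ such that every row $\bm Y_\sigma$ lies in $\mathcal C$ and, for every cell $v$,
$$\sum_{\sigma\in\Sigma_v}Y_{\sigma\sigma}=1,\qquad Y_{\sigma\tau}=0\ \text{ for distinct }\sigma,\tau\in\Sigma_v.$$
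\end{definition}
Set $\mathcal M$ contains $\bm Y^g\defeq\bm\chi^g(\bm\chi^g)'$ for each $g\in\mathcal P$. Let $\bm y$ denote the diagonal of $\bm Y\in\mathcal M$. Computing the mass of a row at its own cell, and then using symmetry, we get
\begin{equation}\label{eq:rows}
|\bm Y_\sigma|=y_\sigma,\qquad\qquad\sum_{\sigma\in\Sigma_v}\bm Y_\sigma=\bm y\quad\text{for every cell }v.
\end{equation}
In particular $\bm y\in\mathcal C$, $|\bm y|=1$, and $\mathcal M$ is a polytope with entries in $[0,1]$.

\begin{proposition}[Dichotomy]\label{prop:vertices}
If $\bm Y$ is a vertex of $\mathcal M$, then either $\bm Y=\bm Y^g$ for some $g\in\mathcal P$, or $\langle\bm y,\bm y\rangle\le6\eta$.
\end{proposition}
\begin{proof}
Suppose that $\bm Y$ is none of the matrices $\bm Y^g$. We first show that
\begin{equation}\label{eq:far}
\langle\bm y,\bm\chi^g\rangle\le\eta\qquad\text{for all }g\in\mathcal P.
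\end{equation}
Polytope $\mathcal M$ is defined by equations and nonnegativity constraints. If $\bm Y$ were positive on the support of $\bm Y^g$, then $(1+t)\bm Y-t\bm Y^g\in\mathcal M$ for small $t>0$, and $\bm Y$ would not be a vertex. Hence $Y_{\sigma\tau}=0$ for some restrictions $\sigma,\tau$ of $g$. By \eqref{eq:rows}, both $\bm Y_\sigma$ and $\bm y-\bm Y_\sigma$ lie in $\mathcal C$. The first vanishes at $\tau$ and the second at $\sigma$. Lemma~\ref{lem:agree}, applied at the cells of $\tau$ and $\sigma$ respectively, gives
$$\langle\bm y,\bm\chi^g\rangle=\langle\bm Y_\sigma,\bm\chi^g\rangle+\langle\bm y-\bm Y_\sigma,\bm\chi^g\rangle\le\eta y_\sigma+\eta(1-y_\sigma)=\eta.$$

Now fix a point $p$. For distinct $\sigma,\tau\in\Sigma_p$ we have $\kappa_p(\bm Y_\sigma,\bm Y_\tau)=0$, so Lemma~\ref{lem:agree} gives
\begin{equation}\label{eq:off}
\langle\bm Y_\sigma,\bm Y_\tau\rangle\le\eta\,y_\sigma y_\tau.
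\end{equation}
We claim that also
\begin{equation}\label{eq:diag}
\langle\bm Y_\sigma,\bm Y_\sigma\rangle\le\tfrac34y_\sigma^2+\tfrac12\eta\,y_\sigma.
\end{equation}
This is clear if the left side is at most $\frac34y_\sigma^2$. Otherwise Lemma~\ref{lem:decode} yields $g$ with $y_\sigma/2<\langle\bm Y_\sigma,\bm\chi^g\rangle$. Since $\bm Y_\sigma\le\bm y$, inequality \eqref{eq:far} gives $y_\sigma<2\eta$, and \eqref{eq:diag} follows from $\langle\bm Y_\sigma,\bm Y_\sigma\rangle\le y_\sigma^2$.

Summing \eqref{eq:off} and \eqref{eq:diag} over the labels of $p$ and using \eqref{eq:rows}, we obtain
$$\langle\bm y,\bm y\rangle\le\tfrac34\kappa_p(\bm y,\bm y)+\tfrac32\eta.$$
Averaging over $p$ gives $\frac14\langle\bm y,\bm y\rangle\le\frac32\eta$.
\end{proof}

\section{NP-hardness}\label{sec:NP}
Fix an instance of \eqref{eq:gen}. The hard instances use the same functions and the same number of constraints, with many copies of each variable.

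\begin{definition}
A \emph{replication} of \eqref{eq:gen} is specified by a finite set $\Omega$, a positive integer $L$ and a set $\hat Z\subseteq\{0,1\}^{[d]\times\Omega}$. It is the problem of the form \eqref{eq:gen} with indicator set $\hat Z$ and right-hand sides $Lb_j$, in which the copy $(x_{i\omega},z_{i\omega})$ has interval $I_i$, functions $f_{ji}$ and objective coefficients $a_i/L$ and $c_i/L$. The \emph{profile} of $\bm z$ is the vector $\bm s(\bm z)$ with entries $s_i(\bm z)\defeq\frac1L\sum_{\omega\in\Omega}z_{i\omega}$.
\end{definition}

Replacing the active copies of $x_i$ by their mean preserves the objective value and, by convexity, feasibility. Thus the best value of a replication for fixed $\bm z$ is $\phi(\bm s(\bm z))$.

\begin{theorem}\label{theo:NP}
Fix an instance of \eqref{eq:gen} and numbers $\zeta<\beta_1<\beta_2<\bar\zeta$. Given a replication and a linear formulation of $\conv(\hat Z)$, it is NP-hard to distinguish whether its optimal value is at most $\beta_1$ or at least $\beta_2$.
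\end{theorem}

All profiles in the proof lie in $\conv(Z)$, so the perspective bound of each hard instance is at most $\bar\zeta$. Since $\beta_1$ and $\beta_2$ are arbitrary, no polynomial-time method closes a fixed fraction of the gap $\bar\zeta-\zeta$ on all of these instances, unless $\mathrm P=\mathrm{NP}$.

The difficulty is that $\conv(\hat Z)$ must be described exactly, although $\hat Z$ encodes the solutions of a hard problem. We therefore add to $\hat Z$ many binary vectors whose profiles are close to $Z$. They are of no use for the objective, but their convex hull covers every fractional vertex allowed by Proposition~\ref{prop:vertices}.

\paragraph{Construction} Fix an integer $Q$ and a point $\bar{\bm s}=\frac1K\sum_{k=1}^K\bm z^k$ with $\bm z^k\in Z$, where repetitions are allowed. The input is a \emph{constraint system}. It consists of a set $E$ of variables, a nonempty domain $D_e$ of size at most $Q$ for each $e\in E$, and a list of forbidden pairs of values. A \emph{solution} picks one value from each domain and contains no forbidden pair.

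Let $h\ge2$ be the least integer with $h^h\ge|E|$, and let $q$ be the least prime with $q\ge\max\{Q,6K^2h^2\}$. Then $\eta\le1/(6K^2)$. Since $h^h=|E|^{O(1)}$ and $q=O(h^2)$, the system defining $\mathcal M$ has size $q^{O(h)}=|E|^{O(1)}$.

Identify $E$ with a subset of $\{0,\dots,h-1\}^h$, and $D_e$ with a subset of $\Sigma_e$. Let $\mathcal F$ be the face of $\mathcal M$ on which $Y_{\sigma\sigma}=0$ for $\sigma\in\Sigma_e\setminus D_e$, $e\in E$, and $Y_{\sigma\tau}=0$ for all forbidden pairs $(\sigma,\tau)$. Then $\bm Y^g\in\mathcal F$ if and only if $g|_E$ is a solution. Every solution arises in this way, by interpolation.

Let $\Lambda$ be the set of pairs $(\sigma,\tau)$ where $\sigma\in\bigcup_eD_e$ and $\tau$ is a label of a point. Let $\bm\mu(\bm Y)\in[0,1]^\Lambda$ collect the corresponding entries of $\bm Y$, and put
$$W\defeq\bm\mu(\mathcal F),\qquad W_0\defeq\{\bm\mu(\bm Y^g):\bm Y^g\in\mathcal F\},\qquad N\defeq q^h|E|.$$
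For $\bm Y\in\mathcal F$ and $\bm\mu=\bm\mu(\bm Y)$, identities \eqref{eq:rows} give
\begin{equation}\label{eq:mu}
\sum_\tau\mu_{\sigma\tau}=q^hy_\sigma,\qquad\ones'\bm\mu=N,\qquad\|\bm\mu\|_2^2\le\sum_{e\in E}\sum_\tau\Big(\sum_{\sigma\in D_e}\mu_{\sigma\tau}\Big)^2=N\langle\bm y,\bm y\rangle.
\end{equation}

Set $\Omega=[K]\times\Lambda$ and $L=KN$, and write $\bm\nu\in\R^\Omega$ in blocks $\bm\nu^1,\dots,\bm\nu^K\in\R^\Lambda$. Define
$$T_k\defeq\{\bm\nu\in[0,1]^\Omega:\ \ones'\bm\nu=KN,\ \ones'\bm\nu^k\ge(K-1)N\},\qquad k\in[K],$$
and the linear map $\Phi:\R^\Omega\to\R^{[d]\times\Omega}$ given by $\Phi(\bm\nu)_{i,(k,\lambda)}=z^k_i\nu^k_\lambda$. We call $\Phi(\bm\nu)$ \emph{visible} if $\bm\nu$ is a binary point of some $T_k$. We call $\Phi(\bm\mu,\dots,\bm\mu)$ \emph{hidden} if $\bm\mu\in W_0$. Let $\hat Z$ consist of the visible and the hidden vectors.

\begin{proposition}[Tractability]\label{prop:embed}
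A linear formulation of $\conv(\hat Z)$ can be computed in time polynomial in $|E|$. The profile of a visible vector lies in $\conv(Z)$, within $\ell_\infty$-distance $1/K$ of $Z$. The profile of a hidden vector is $\bar{\bm s}$.
\end{proposition}
\begin{proof}
The statements on profiles follow from $\bm s(\Phi(\bm\nu))=\sum_k(\ones'\bm\nu^k/L)\,\bm z^k$. For the first statement, let
$$P\defeq\conv\big(T_1\cup\dots\cup T_K\cup\{(\bm\mu,\dots,\bm\mu):\bm\mu\in W\}\big).$$
The disjunctive formulation of Balas \cite{Bal} describes $P$ in polynomial size. It remains valid if $\mathcal F$ is empty, because the homogeneous system of $\mathcal F$ has only the zero solution. It suffices to prove $\Phi(P)=\conv(\hat Z)$, and clearly $\hat Z\subseteq\Phi(P)$.

Apart from bounds, $T_k$ is defined by integral constraints on the sums over two nested sets. This system is totally unimodular, so $\Phi(T_k)\subseteq\conv(\hat Z)$.

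It remains to consider $\bm\mu=\bm\mu(\bm Y)$ for a vertex $\bm Y$ of $\mathcal F$, which is also a vertex of $\mathcal M$. If $\bm Y=\bm Y^g$, then $\Phi(\bm\mu,\dots,\bm\mu)$ is hidden. Otherwise, Proposition~\ref{prop:vertices} and \eqref{eq:mu} give $\|\bm\mu\|_2^2\le6\eta N\le N/K^2$. Write $\bm\mu=\bm\mu^++\bm\mu^-$, where $\bm\mu^+$ keeps the entries larger than $1/K$ and $\bm\mu^-$ keeps the others. Then
$$\ones'\bm\mu^+\le K\|\bm\mu\|_2^2\le N/K.$$
Let $\bm\nu_{(k)}$ have block $k$ equal to $\bm\mu^++K\bm\mu^-$, and all other blocks equal to $\bm\mu^+$. Its entries lie in $[0,1]$ and sum to $KN$. Those outside block $k$ sum to at most $N$. Hence $\bm\nu_{(k)}\in T_k$. Since $(\bm\mu,\dots,\bm\mu)=\frac1K\sum_k\bm\nu_{(k)}$, its image lies in $\conv(\hat Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:NP}]
Choose a rational $\bar{\bm s}\in\conv(Z)$ with $\phi(\bar{\bm s})>\beta_2$, and write it as $\frac1K\sum_k\bm z^k$. By repeating the terms we can make $K$ arbitrarily large. Since $\phi$ is upper semicontinuous and $\phi\le\zeta<\beta_1$ on $Z$, for large $K$ we have
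\begin{equation}\label{eq:visible}
\phi(\bm s(\bm z))\le\beta_1\qquad\text{for every visible }\bm z.
\end{equation}
Apply the construction to the constraint system whose solutions are the $3$-colorings of a given graph. If the graph is $3$-colorable, then a hidden vector exists and the optimal value is at least $\phi(\bar{\bm s})$. Otherwise all vectors are visible, and the optimal value is at most $\beta_1$.
\end{proof}

\begin{example}\label{ex:utility}
The same proof applies to any continuous function of the profile. Let $Z=\{(1,0),(0,1)\}$ and $\bar{\bm s}=(1-p,p)$ for a small rational $p>0$. The utility $s_1+\min\{1,s_2/p\}$ equals $1$ on $Z$ and $2-p$ at $\bar{\bm s}$. Thus the guarantee $1/2$ of \cite{AG} for general concave utilities is optimal, unless $\mathrm P=\mathrm{NP}$. \qed
\end{example}

\section{Convex relaxations}\label{sec:relax}
We now fix the feasible set, let the objective vary, and make no complexity assumption.

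\begin{theorem}\label{theo:SDP}
Fix an instance of \eqref{eq:gen} and numbers $\zeta<\beta_1<\beta_2<\bar\zeta$. There are constants $\delta,\Gamma>0$ and an infinite family of replications with tractable sets $\hat Z\subseteq\{0,1\}^n$ such that the following holds. Let $\mathcal R$ be any convex set that contains the feasible set and has a semidefinite formulation of size at most $\exp(n^\delta)$. Then one can lower the objective coefficients of some indicators by $\Gamma/L$, so that the optimal value is at most $\beta_1$ while some point of $\mathcal R$ has value at least $\beta_2$.
\end{theorem}

The proof applies our construction to the following linear codes. Proposition~\ref{prop:PP} is the case $\Delta=1/3$ of \cite[Main Theorem 2]{PP}, written geometrically: the number of violated equations for a right-hand side $\bm v$ is the function $\|\bm u-\bm v\|_1$, which is affine on the cube.

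\begin{proposition}[Pelleriti and Pokutta]\label{prop:PP}
For infinitely many $R$ there is a matrix over $\F_2$, with $R$ rows and three ones in each row, whose column space $C\subseteq\{0,1\}^R$ has the following property. For every $\theta\in(0,1/3]$ there is $c_\theta>0$, independent of $R$, such that for large $R$ the following holds. If $C\subseteq U\subseteq[0,1]^R$ and $U$ has a semidefinite formulation of size at most $\exp(c_\theta R)$, then there are $\bm u\in U$ and $\bm v\in\{0,1\}^R$ such that $\|\bm u-\bm v\|_1<\theta R$ and the Hamming distance from $\bm v$ to $C$ exceeds $R/3$.
\end{proposition}

For $B\subseteq\Lambda$, write $\mu(B)=\sum_{\lambda\in B}\mu_\lambda$.

\begin{lemma}\label{lem:mark}
Fix $\bar{\bm s}$, $K$ and $\epsilon\in(0,1/2]$. There are $\delta>0$ and infinitely many constraint systems with bounded domains for which the construction of \S\ref{sec:NP} has the following property, where $n=d|\Omega|$. If $S\supseteq W_0$ has a semidefinite formulation of size at most $\exp(n^\delta)$, then there are $B\subseteq\Lambda$ and $\tilde{\bm\mu}\in S$ with
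$$\ones'\tilde{\bm\mu}=N,\qquad\tilde\mu(B)\le\epsilon N,\qquad\text{and}\qquad\mu(B)\ge(1-\epsilon)N\ \text{ for all }\bm\mu\in W_0.$$
\end{lemma}
\begin{proof}
Choose an integer $t\ge2$ with $(2/3)^t\le\epsilon$, and let $\theta=\epsilon/t$. Take a matrix from Proposition~\ref{prop:PP}, and view its rows as linear forms in binary unknowns. Let $E=[R]^t$. The domain $D_e$ consists of the assignments to the at most $3t$ unknowns that occur in rows $e_1,\dots,e_t$. A pair of assignments is forbidden if they disagree on an unknown. The solutions are then the restrictions of global assignments. For $\sigma\in D_e$, let $\pi_j(\sigma)\in\{0,1\}$ be the value that $\sigma$ gives to row $e_j$.

Given $\bm\mu$, put $\xi_\sigma=q^{-h}\sum_\tau\mu_{\sigma\tau}$. Let $U$ be the set of $\bm u\in\R^R$ for which some $\bm\mu\in S$ satisfies
\begin{equation}\label{eq:link}
\bm\mu\ge\bm0,\qquad\sum_{\sigma\in D_e}\xi_\sigma=1,\qquad\sum_{\sigma\in D_e}\pi_j(\sigma)\,\xi_\sigma=u_{e_j}\qquad(e\in E,\ j\in[t]).
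\end{equation}
If $\bm\mu\in W_0$, then $\bm\xi$ is the incidence vector of a solution, by \eqref{eq:mu}. Hence $C\subseteq U\subseteq[0,1]^R$. Set $U$ has a formulation of size at most $\exp(n^\delta)+|\Lambda|$. Since $n=R^{O(1)}$, this is at most $\exp(c_\theta R)$ for small $\delta$ and large $R$.

Let $\bm u,\bm v$ be given by Proposition~\ref{prop:PP}, and let $\tilde{\bm\mu}\in S$ satisfy \eqref{eq:link} for this $\bm u$. Then $\ones'\tilde{\bm\mu}=N$. Call $\sigma\in D_e$ \emph{bad} if $\pi_j(\sigma)\ne v_{e_j}$ for some $j$, and let $B=\{(\sigma,\tau)\in\Lambda:\sigma\text{ is bad}\}$. For any $\bm\mu$,
$$\frac{\mu(B)}N=\frac1{|E|}\sum_{e\in E}\ \sum_{\sigma\in D_e\text{ bad}}\xi_\sigma.$$
For $\tilde{\bm\mu}$, the inner sum is at most $\sum_j|u_{e_j}-v_{e_j}|$, by \eqref{eq:link} and the union bound. Its average is less than $t\theta=\epsilon$. For $\bm\mu\in W_0$, the right side is the probability that a fixed word of $C$ differs from $\bm v$ in at least one of $t$ independent random positions. This is at least $1-(2/3)^t\ge1-\epsilon$.
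\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:SDP}]
Choose $\bar{\bm s}$ and $K$ as in the proof of Theorem~\ref{theo:NP}, and let $\bar{\bm w}$ attain $\phi(\bar{\bm s})$. Since $\bar{\bm s}\in\conv(Z)\setminus Z$, we have $\bar{\bm s}\neq\bm0$. Put $G=\phi(\bar{\bm s})-\beta_1$ and $\Gamma=2G/\ones'\bar{\bm s}$. Choose $\epsilon\in(0,1/2]$ with $\phi(\bar{\bm s})-2\epsilon G\ge\beta_2$, and take the replications given by Lemma~\ref{lem:mark}. Their indicator sets are tractable by Proposition~\ref{prop:embed}.

Define the linear map $\Psi(\bm\mu)=(\bm x,\bm z)$ by $\bm z=\Phi(\bm\mu,\dots,\bm\mu)$ and $x_{i\omega}=\bar w_iz_{i\omega}$. It sends $W_0$ to feasible points. Apply Lemma~\ref{lem:mark} to $S=\Psi^{-1}(\mathcal R)$, and call the copy $(i,(k,\lambda))$ \emph{marked} if $\lambda\in B$. For every $\bm\mu$ and every $A\subseteq\Lambda$, the point $\Psi(\bm\mu)$ satisfies
\begin{equation}\label{eq:marked}
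\frac1L\sum_{k\in[K]}\sum_{\lambda\in A}z_{i,(k,\lambda)}=\bar s_i\,\frac{\mu(A)}N.
\end{equation}

Lower the coefficients of the marked indicators by $\Gamma/L$. Solutions with visible $\bm z$ have value at most $\beta_1$, by \eqref{eq:visible}. By \eqref{eq:marked}, solutions with hidden $\bm z$ have value at most $\phi(\bar{\bm s})-2(1-\epsilon)G\le\beta_1$. The point $\Psi(\tilde{\bm\mu})\in\mathcal R$ has value $\phi(\bar{\bm s})-2G\,\tilde\mu(B)/N\ge\beta_2$.
\end{proof}

\section{Approximation threshold for quadratic constraints}\label{sec:quad}
By Theorems~\ref{theo:NP} and~\ref{theo:SDP}, finding the best approximation factor comes down to finding the worst gap of the perspective relaxation. For problem \eqref{eq:quad}, this gap is
$$\gamma_m\defeq\max_{0\le p\le1}\big(1-p+\sqrt{mp}\big)=\begin{cases}1+m/4&\text{if }m\le4\\ \sqrt m&\text{if }m\ge4.\end{cases}$$
Call a convex set a \emph{$\gamma$-relaxation} if it contains the feasible set of \eqref{eq:quad} and, for all $\bm a$ and all $\bm c\ge\bm0$, gives a bound of at most $\gamma$ times the optimal value.

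\begin{proposition}[Rounding]\label{prop:round}
Suppose that $\bm c'\bm z\ge0$ on $Z$. For every point $(\bar{\bm x},\bar{\bm z})$ of the perspective relaxation of \eqref{eq:quad}, there is a feasible solution of value at least $(\bm a'\bar{\bm x}+\bm c'\bar{\bm z})/\gamma_m$.
\end{proposition}
\begin{proof}
Let $\bm z$ be a random element of $Z$ with mean $\bar{\bm z}$. Put $x_i=\bar x_iz_i/\bar z_i$ and $\rho=\max_j(\sum_i\alpha_{ji}x_i^2)^{1/2}$. Then $\mathbb E\,\bm x=\bar{\bm x}$ and
$$\mathbb E\,\rho^2\le\sum_j\sum_i\alpha_{ji}\bar x_i^2/\bar z_i\le m.$$
The point $(\bm0,\bm z)$ is feasible, and so is $(\bm x/\rho,\bm z)$ if $\rho>0$. Let $V$ be the best value of these points over all outcomes. Since $\rho=0$ forces $\bm x=\bm0$, every outcome satisfies
$$\bm a'\bm x\le\rho\,(V-\bm c'\bm z),\qquad0\le V-\bm c'\bm z\le V.$$
Write $\bm c'\bar{\bm z}=(1-p)V$ with $p\in[0,1]$. Then $\mathbb E\,(V-\bm c'\bm z)^2\le pV^2$, and the Cauchy--Schwarz inequality gives $\bm a'\bar{\bm x}\le V\sqrt{mp}$. Hence $\bm a'\bar{\bm x}+\bm c'\bar{\bm z}\le\gamma_mV$.
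\end{proof}

The case $m=1$ is the factor $5/4$ of \cite{AG,GX}. For tractable $Z$, a decomposition of $\bar{\bm z}$ into points of $Z$ can be found in polynomial time \cite{GLS}. The proof thus gives a $\gamma_m$-approximation algorithm, up to the accuracy with which the relaxation is solved.

\begin{theorem}\label{theo:quad}
Fix $m\ge1$ and $1\le\gamma<\gamma_m$. The perspective relaxation of \eqref{eq:quad} is a $\gamma_m$-relaxation for every $Z$. Moreover:
\begin{enumerate}
\item[(a)] It is NP-hard to approximate \eqref{eq:quad} within a factor $\gamma$, even if $\bm c\ge\bm0$ and $Z$ is a tractable independence system.
\item[(b)] There are $\delta>0$ and infinitely many feasible sets of the form \eqref{eq:quad}, with tractable independence systems $Z$, for which every semidefinite formulation of a $\gamma$-relaxation has size greater than $\exp(n^\delta)$.
\end{enumerate}
For $m=1$, both statements hold for the set $X$, with $\gamma_1=5/4$.
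\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:round}. For the others, let $Z$ consist of the unit vectors of $\R^{\{0,\dots,m\}}$, let $I_i=\R$, and consider the instance
\begin{equation}\label{eq:gapinstance}
\max\Big\{z_0+\sum_{j=1}^mx_j:\ x_0^2+x_1^2\le1,\ \ x_j^2\le1\ (2\le j\le m)\Big\}
\end{equation}
of \eqref{eq:gen}. Here $\phi(\bm s)=s_0+\sum_{j=1}^m\sqrt{s_j}$, and the standing assumptions hold. We have $\zeta=1$. Also $\phi(\bar{\bm s})=\gamma_m$ at $\bar{\bm s}=(1-p,p/m,\dots,p/m)$, where $p=\min\{1,m/4\}$. Every replication has the form \eqref{eq:quad} with $\bm c\ge\bm0$. Choose $1<\beta_1<\beta_2<\gamma_m$ with $\beta_2>\gamma\beta_1$. Theorem~\ref{theo:NP} then gives the hardness in (a).

For (b) we need objectives with $\bm c\geq\bm0$. Follow the proof of Theorem~\ref{theo:SDP} with this $\bar{\bm s}$, and with $\epsilon\le1/2$ so small that $\sqrt\epsilon\,\gamma_m\le1$ and $(1-\epsilon)\gamma_m\ge\beta_2$. Instead of lowering coefficients by $\Gamma/L$, set both objective coefficients of each marked copy to zero. The best value for fixed $\bm z$ is then $\phi(\bm s^\circ)$, where the profile $\bm s^\circ$ counts only unmarked copies. For visible $\bm z$ this is at most $\beta_1$, as $\phi$ is monotone. For hidden $\bm z$, identity \eqref{eq:marked} gives $\bm s^\circ\le\epsilon\bar{\bm s}$, so $\phi(\bm s^\circ)\le\sqrt\epsilon\,\gamma_m\le1$. On the other hand, $\Psi(\tilde{\bm\mu})\in\mathcal R$ has value at least $(1-\epsilon)\gamma_m>\gamma\beta_1$. So $\mathcal R$ is not a $\gamma$-relaxation.

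To obtain independence systems, replace $\hat Z$ by its down-closure. Its convex hull is $\{\bm z:\bm0\le\bm z\le\hat{\bm z}\text{ for some }\hat{\bm z}\in\conv(\hat Z)\}$, so it is tractable. The feasible set grows, and optimal values with $\bm c\ge\bm0$ do not change.

Finally, if $m=1$ the constraint is $\|\bm x\|_2^2\le L$, and dividing $\bm x$ by $\sqrt L$ gives $X$. In (a), the resulting coefficient $1/\sqrt L$ can be replaced by a rational number with an arbitrarily small relative error.
\end{proof}

\begin{remark}
Enlarging the ball does not help. Fix an integer $\rho\ge1$, and let $X_\rho$ be $X$ with radius $\rho$. Repeat the proof of (b) for $m=1$ with $p=1/(4\rho^2)$, and divide the coefficients of $\bm x$ by $\rho$. The optimal value over $X_\rho$ is again at most $\beta_1$, whereas $\Psi(\tilde{\bm\mu})$ has value at least $(1-\epsilon)(1+p)$. The latter is larger if $\beta_1-1$ and $\epsilon$ are small. Thus, for some tractable $Z$ and $\delta>0$, no convex set between $\conv(X)$ and $\conv(X_\rho)$ has a semidefinite formulation of size $\exp(n^\delta)$. \qed
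\end{remark}

\begin{remark}\label{rem:TU}
Our sets $\hat Z$ are designed for the proof, and their formulations use auxiliary variables. For totally unimodular constraints we only have a conditional result. Assume the Small Set Expansion Hypothesis and fix $\theta>0$. Manurangsi \cite[Lemma 9]{Man} shows that, for bipartite graphs with sides $U,V$ of size $k$, it is NP-hard to distinguish those having a biclique $A\times B$ with $(1/2-\theta)k$ vertices per side from those having no biclique with $\theta k$ vertices per side.

Join $(u_1,u_2)\in U^2$ to $(v_1,v_2)\in V^2$ if neither $u_1v_1$ nor $u_2v_2$ is an edge, and let $Z$ consist of the stable sets of this bipartite graph. Put $a_i=1/k$ on $U^2$, $c_i=1/k^2$ on $V^2$, and zero elsewhere. A stable set with densities $s_U,s_V$ has value $\sqrt{s_U}+s_V$ over $X$. In the first case, the stable set $A^2\cup(V^2\setminus(V\setminus B)^2)$ has value $5/4-O(\theta)$. In the second case, suppose that $s_U,s_V\ge2\theta$. Then on each side at least $\theta k$ first coordinates have at least $\theta k$ partners. We find a nonedge $u_1v_1$ among these coordinates and a nonedge $u_2v_2$ among their partners, contradicting stability. So the value is at most $1+\sqrt{2\theta}$, and $5/4$ is again optimal. \qed
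\end{remark}

\section{Size of the convex hull}\label{sec:hull}
We end with exact descriptions of $\conv(X)$. Here the lower bound holds for every independence system, including all cardinality, knapsack and matroid constraints.

\begin{theorem}\label{theo:hull}
There is an absolute constant $\delta>0$ such that, for every independence system $Z$ with $|Z|\ge2$, the least size $r$ of a semidefinite formulation of $\conv(X)$ satisfies
$$\delta\,|Z|^{\delta}\le r\le|Z|\,(1+\log_2|Z|).$$
\end{theorem}

For the constraint $\ones'\bm z\le k$ of sparse principal component analysis, the size is therefore $\binom nk^{\Theta(1)}$ for $1\le k\le n/2$. The case $Z=\{0,1\}^n$ follows quickly from \cite{PP}. The general case needs Lemma~\ref{lem:cube}, which avoids the factor $\log n$ that a direct use of the Sauer--Shelah lemma would lose in the exponent. Call an affine subspace \emph{level} if $\ones'\bm z$ equals a fixed positive integer on it.

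\begin{lemma}\label{lem:section}
If $\mathcal A$ is level, then $\conv(Z\cap\mathcal A)$ is a projection of a hyperplane section of $\conv(X)$.
\end{lemma}
\begin{proof}
Let $\ones'\bm z=k$ on $\mathcal A$, and let $\psi$ be an affine function that vanishes on $\mathcal A$ and at no other point of $Z$. For small $t>0$, the solutions in $Z$ of $\ones'\bm z-k+t\psi(\bm z)=0$ are the points of $Z\cap\mathcal A$. This equation can be scaled to $\bm w'\bm z=1$ with $\bm w>\bm0$. Every point of $X$ satisfies
$$\sum_i\sqrt{w_i}\,x_i\le\sqrt{\bm w'\bm z}\le(1+\bm w'\bm z)/2.$$
Equality between the two ends requires $\bm w'\bm z=1$, and for such $\bm z$ it is attained by $x_i=\sqrt{w_i}\,z_i$. So the corresponding face of $\conv(X)$ projects onto $\conv(Z\cap\mathcal A)$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $Z$ be an independence system with $\Delta\defeq\lfloor\frac1{40}\log_2|Z|\rfloor\ge1$. Then there are a level subspace $\mathcal A$ and a linear map $\pi$ with $\pi(Z\cap\mathcal A)=\{0,1\}^\Delta$.
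\end{lemma}
\begin{proof}
Suppose first that some member of $Z$ has $2\Delta$ elements. Split them into pairs, require exactly one element from each pair and none elsewhere, and project onto one element of each pair.

Otherwise, some cardinality $1\le k<2\Delta$ is shared by at least $2^{-2\Delta}|Z|$ members. As in color coding \cite{AYZ}, partition $[n]$ randomly into $V_1,\dots,V_k$. A given $k$-set meets every class with probability $k!/k^k\ge4^{-k}$. So for some partition, the level subspace $\mathcal A=\{\bm z:\sum_{i\in V_j}z_i=1,\ j\in[k]\}$ satisfies $|Z\cap\mathcal A|\ge2^{34\Delta}$. Regard $F_k\defeq Z\cap\mathcal A$ as a subset of $V_1\times\dots\times V_k$.

We define $F_{j-1}$ from $F_j$ for $j=k,\dots,1$. Put an element of $F_j$ in class $d\ge0$ if its prefix of length $j-1$ has at least $2^d$ and fewer than $2^{d+1}$ extensions in $F_j$. Since $\sum_d2^{-d-1}=1$, some class $d_j$ has at least $2^{-d_j-1}|F_j|$ elements. Let $F_{j-1}$ be the set of prefixes of this class. Then $|F_{j-1}|\ge2^{-2d_j-2}|F_j|$. Since $|F_0|=1$, the sum $D=\sum_jd_j$ satisfies $2D+2k\ge34\Delta$. Hence $D\ge15\Delta\ge2k$.

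Give each $i\in V_j$ an independent uniform vector $\bm g_i\in\{0,1\}^{d_j}$. The linear map $\bm z\mapsto(\sum_{i\in V_j}z_i\bm g_i)_{j\in[k]}$ sends $F_k$ into $\{0,1\}^D$. Fix a target in $\{0,1\}^D$, and build a preimage one element at a time. A prefix in $F_{j-1}$ has at least $2^{d_j}$ extensions in $F_j$. Given the earlier steps, one of them matches block $j$ of the target with probability at least $1-1/e>1/2$. So for some choice of the $\bm g_i$, the image has at least $2^{D-k}\ge2^{D/2}$ points.

Finally, $\sum_{i\le D/10}\binom Di\le2^{0.47D}<2^{D/2}$. By the Sauer--Shelah lemma \cite{Sau}, the image projects onto a full cube on more than $D/10\ge\Delta$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:hull}]
The disjunctive formulation \cite{CS} has one second-order cone for each $\bm z\in Z$. That cone is a matrix inequality of order $1+\ones'\bm z\le1+\log_2|Z|$. This proves the upper bound.

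For the lower bound we may assume that $|Z|$ is large. By \cite[Main Theorem 4]{PP}, there are constants $c,D_0>0$ such that, for every large $t$, some graph on $t$ vertices with degrees at most $D_0$ has a stable set polytope that needs semidefinite size $\exp(ct)$. Take $t=\lfloor\Delta/(1+D_0)\rfloor$. Assign distinct coordinates of $\R^\Delta$ to the vertices and edges of this graph. Let $\mathcal B$ be the subspace defined by $y_u+y_v+y_{uv}=1$ for all edges $uv$. Then $\{0,1\}^\Delta\cap\mathcal B$ projects onto the stable sets.

With $\mathcal A$ and $\pi$ from Lemma~\ref{lem:cube}, the stable set polytope is thus a linear image of $\conv(Z\cap\mathcal A\cap\pi^{-1}(\mathcal B))$. Lemma~\ref{lem:section} gives $r\ge\exp(ct)=|Z|^{\Omega(1)}$.
\end{proof}

\section{Conclusion}
If all that is known about the indicators is a compact formulation of $\conv(Z)$, then the perspective relaxation has the best possible worst-case gap. This holds among polynomial-time methods unless $\mathrm P=\mathrm{NP}$, and unconditionally among semidefinite relaxations of size $\exp(n^{o(1)})$. A better guarantee must therefore use further structure of $Z$. For exact descriptions over independence systems, no such structure saves more than a polynomial over enumeration. We leave open whether the hypothesis in Remark~\ref{rem:TU} can be removed, and whether the lower bound of Theorem~\ref{theo:hull} holds for every $Z\subseteq\{0,1\}^n$.

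\end{document}
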